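# The Exact Convergence Rate of Scaled Gradient Descent, Down to the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled gradient descent (ScaledGD) estimates a low-rank matrix at a linear rate that is unaffected by the condition number. Its known guarantees are upper bounds, proved for conservative step sizes and for sample sizes far above the number $d=r(2n-r)$ of degrees of freedom. They do not say how fast the method really is, when it becomes unstable, or how few samples it needs.

This paper determines all three quantities near the ground truth. With $m$ samples, $d/m\to\gamma\in(0,1)$ and $r=o(n)$, the local rate at step size $\eta$ tends to $\max\{1-\eta(1-\sqrt\gamma)^2,\ 2\eta(1+\gamma)-1\}$. The stability threshold is therefore $\eta=1/(1+\gamma)$. The same formula holds for Gaussian matrix sensing and for the completion of strongly incoherent matrices of at least polylogarithmic rank. In particular, $(1+\epsilon)d$ random entries suffice for local linear convergence, which removes both the logarithm and the unspecified constant from earlier bounds. Ranks proportional to $n$ are covered as well. The main tool is a theorem that locates the spectral edges of a random principal submatrix of a deterministic matrix.

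## 1 Introduction

Consider recovering a rank-$r$ matrix $X_\star\in\mathbb R^{n\times n}$ from $m$ linear measurements by minimizing a least-squares loss $f(LR^\top)$ over $L,R\in\mathbb R^{n\times r}$. Gradient descent on the factors slows down as the condition number $\kappa$ of $X_\star$ grows. Tong, Ma and Chi [TMC21] proved that this dependence disappears for ScaledGD,
$$
L_{t+1}=L_t-\eta E_tR_t(R_t^\top R_t)^{-1},\qquad R_{t+1}=R_t-\eta E_t^\top L_t(L_t^\top L_t)^{-1},\tag{1}
$$
where $X_t=L_tR_t^\top$ and $E_t=\nabla f(X_t)$. For matrix sensing and matrix completion, they obtained the contraction factor $1-0.6\eta$ for $\eta\le 2/3$, provided that $m$ is much larger than $d=r(2n-r)$.

Their experiments, however, lie outside this regime. The sensing experiments use $m=5nr\approx2.6d$, and the completion experiments try step sizes up to $1.2$. At such sample sizes the measurement operator is far from an isometry, so a perturbative analysis is not informative. This raises the question: *what is the exact convergence rate of ScaledGD as a function of the step size and the oversampling ratio, and does linear convergence persist all the way down to $m=d$?*

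### 1.1 A spectral outlier sets the step size

We answer this question near the ground truth, as $n\to\infty$. For this overview, let $r=o(n)$ and $d/m\to\gamma\in(0,1)$.

- *Exact rate.* The extreme eigenvalues of the preconditioned Hessian converge to $(1-\sqrt\gamma)^2$ and $2(1+\gamma)$. The first is the lower Marchenko–Pastur edge. The second is an outlier. It arises because both updates in (1) correct the same $r\times r$ block of the error.
- *Sharp step size.* The ground truth is attracting for $\eta<1/(1+\gamma)$ and unstable for $\eta>1/(1+\gamma)$. Thus $\eta=1/2$ is the largest step size that is stable at every oversampling ratio, whereas $\eta=2/3$ is unstable when $m/d<2$.
- *Sharp sample size for completion.* Matrix completion obeys the same formulas as Gaussian sensing, under a deterministic condition on the singular subspaces. Hence $(1+\epsilon)d$ entries give local linear convergence at a rate independent of $n$, $r$ and $\kappa$. With fewer than $d$ entries the Hessian is singular on the tangent space.

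| Local guarantee for completion | Assumption | Samples | Rate |
|---|---|---|---|
| Projected ScaledGD [TMC21] | $\mu$-incoherence | $C\mu nr(\mu r\kappa^4\vee\log n)$ | at most $1-0.6\eta$, for $\eta\le2/3$ |
| Riemannian GD [CLY26] | $\mu$-incoherence | $C\mu nr\log n$ | at most $3/8$, with line search |
| ScaledGD (this paper) | condition (5) | $(1+\epsilon)\,r(2n-r)$ | asymptotically exact |

*Table 1. Our assumption is stronger than incoherence. Under incoherence alone, the factor $\log n$ cannot be removed [CT10].*

Our results are local. We do not claim that spectral initialization reaches the basin of attraction at these sample sizes.

### 1.2 Related work

The iteration (1) goes back to [MAS12], and an alternating version appears in [TW16]. Following [TMC21], Li and Huang [LH26] reduced its sample complexity for Gaussian sensing to $O(nr\kappa^2)$. For completion, order $\mu nr\log n$ entries suffice for nuclear norm minimization [YCT+26] and for local convergence of Riemannian methods [CLY26]. The local analyses rest on a near-isometry on the tangent space that originates in [CR09]. That estimate does not reach $m=O(d)$.

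The closest work on exact rates is by Vu, Chunikhina and Raich [VCR22]. They expressed the local rate of iterative hard thresholding through the smallest eigenvalue of the sampled tangent projection. They also conjectured its limit for random singular subspaces of proportional rank. The case $\theta=1$ of Theorem 2 establishes this limit for square matrices.

For Gaussian measurements, the relevant random matrix is a sample covariance matrix, whose edges and outliers are classical [SC95, BS99, BS06]. Our contribution there is to identify the model. Completion is harder. Limiting eigenvalue distributions are known for subsampled frames and Kronecker products [FN15, Kun23], but they do not exclude a few small eigenvalues, and one such eigenvalue would destroy the rate. The universality theory of [BvH24] needs small summands, whereas here each observation contributes a summand of norm about $\gamma$. The edge theorems of [CTi18] need concentration of all projections of a sample vector, which fails because each observation involves only one row and one column.

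Our proof borrows three ideas. Replacing unrevealed randomness by an effective constant is the coherent potential approximation [Sov67]. Following a resolvent through rank-one updates is the barrier method of [BSS12, CTi18]. Treating resolvent entries as martingales appears in [vSW19].

### 1.3 Paper organization and notation

Section 2 states the results. Section 3 derives them from a theorem on random principal submatrices, and Section 4 concludes. The remaining proofs are in the appendices.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and largest-entry norms. The projection onto the column space of $A$ is $P_A$. The compact SVD of $X_\star$ is $U\Sigma V^\top$, and $\sigma_r$ is its smallest nonzero singular value. The notation $a\lesssim b$ hides a constant independent of the dimension. "With high probability" means with probability tending to one.

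## 2 Exact Local Rates for Scaled Gradient Descent

In both problems $\nabla f(X)=\mathcal M(X-X_\star)$ for a positive semidefinite operator $\mathcal M$. To isolate the effect of the double correction, we embed (1) in a family indexed by $\theta\in[1,2]$:
$$
\begin{aligned}
L_{t+1}&=L_t-\eta\big(I-(1-\tfrac\theta2)P_{L_t}\big)E_tR_t(R_t^\top R_t)^{-1},\\
R_{t+1}&=R_t-\eta\big(I-(1-\tfrac\theta2)P_{R_t}\big)E_t^\top L_t(L_t^\top L_t)^{-1}.
\end{aligned}\tag{2}
$$
ScaledGD is the case $\theta=2$. The case $\theta=1$ agrees to first order with Riemannian gradient descent and iterative hard thresholding.

### 2.1 The preconditioned Hessian

Let $T=\{UA^\top+BV^\top\}$ be the tangent space at $X_\star$, and define
$$
\mathcal K(Z)=P_UZ+ZP_V-(2-\theta)P_UZP_V .
$$
This operator vanishes on $T^\perp$. It equals $\theta$ on the matrices $UCV^\top$, which form a space of dimension $d_2=r^2$. It equals $1$ on the rest of $T$, which has dimension $d_1=2r(n-r)$. Set
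$$
\mathcal H=\mathcal K^{1/2}\mathcal M\mathcal K^{1/2}\big|_T,\qquad \rho_n(\eta)=\|\mathcal I-\eta\mathcal H\| .
$$
Neither depends on the singular values of $X_\star$. The next proposition shows that $\rho_n(\eta)$ is the true local rate.

**Proposition 1.** *Let $b\ge1$ satisfy $\langle Z,\mathcal MZ\rangle\le b\|Z\|_F^2$ for all $Z$ of rank at most $2r$.*

1. *If $\rho_n(\eta)<\rho'<1$ and $\|X_0-X_\star\|_F\le c(\rho'-\rho_n(\eta))\sigma_r/\sqrt b$, then*
$$\|X_t-X_\star\|_F\le2(\rho')^t\|X_0-X_\star\|_F\quad\text{for all }t\ge0.\tag{3}$$
*Here $c>0$ depends only on upper bounds for $\eta$ and $\|\mathcal H\|$.*
2. *Suppose that $1/\eta$ is not an eigenvalue of $\mathcal H$. For Lebesgue-almost every $(L_0,R_0)$, if $X_t\to X_\star$ then $\limsup_t\|X_t-X_\star\|_F^{1/t}=\rho_n(\eta)$. In particular, if $\rho_n(\eta)>1$, almost no initialization converges to $X_\star$.*

### 2.2 The asymptotic regime

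Fix $\theta$ and let $n\to\infty$ with
$$
d_1/m\to\gamma_1>0,\qquad d_2/m\to\gamma_2\ge0,\qquad \gamma:=\gamma_1+\gamma_2<1 .
$$
For completion with sampling probability $p$, we put $m=pn^2$ and assume $p\to p_\infty<1$. For sensing we put $p_\infty=0$. Define
$$
h(u)=\frac{\gamma_1}{u-1}+\frac{\theta\gamma_2}{u-\theta},\qquad \psi(u)=u\,\frac{1+h(u)}{1+p_\infty h(u)} .
$$
On $[0,1)$ the function $h$ decreases from $-\gamma$ to $-\infty$, so $h(u_0)=-1$ for a unique $u_0\in(0,1)$. The limiting edges and the limiting rate are
$$
\lambda_-=\max_{0\le u\le u_0}\psi(u)>0,\qquad \lambda_+=\inf_{u>\theta}\psi(u),\qquad \rho(\eta)=\max\{1-\eta\lambda_-,\ \eta\lambda_+-1\}.\tag{4}
$$

### 2.3 Matrix sensing

Let $\mathcal M=\mathcal A^*\mathcal A$, where $\mathcal A(X)=(\langle A_k,X\rangle)_{k\le m}$ and the $A_k$ have independent $\mathcal N(0,1/m)$ entries.

**Theorem 1.** *In probability, $\lambda_{\min}(\mathcal H)\to\lambda_-$ and $\lambda_{\max}(\mathcal H)\to\lambda_+$. Hence $\rho_n(\eta)\to\rho(\eta)$ for every $\eta>0$. If $\rho(\eta)<\rho'<1$, there is a constant $c>0$ such that, with high probability, (3) holds whenever $\|X_0-X_\star\|_F\le c\,\sigma_r$.*

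### 2.4 Matrix completion

Let $\mathcal M=p^{-1}\mathcal P_\Omega$, where $\Omega$ contains each entry independently with probability $p$.

**Theorem 2.** *Suppose that*
$$
\Big\|P_U-\frac rnI\Big\|_\infty\vee\Big\|P_V-\frac rnI\Big\|_\infty\lesssim\frac{p}{\log^{10}n}.\tag{5}
$$
*Then, in probability, $\lambda_{\min}(\mathcal H)\to\lambda_-$ and $\lambda_{\max}(\mathcal H)\to\lambda_+$. Hence $\rho_n(\eta)\to\rho(\eta)$ for every $\eta>0$. If $\rho(\eta)<\rho'<1$, there is a constant $c>0$ such that, with high probability, (3) holds whenever $\|X_0-X_\star\|_F\le c\sqrt p\,\sigma_r$.*

The strong incoherence condition of [CT10] bounds the left side of (5) by $\mu_1\sqrt r/n$. Since $p\ge r/n$ for large $n$, it implies (5) once $r\ge\mu_1^2\log^{20}n$. Uniformly random subspaces satisfy (5) with high probability once $r\ge\log^{22}n$; see (7) below. Some growth of the rank is necessary, because if $m=O(d)$ and $r=o(\log n)$, then some row is unobserved with high probability. The radius $\sqrt p\,\sigma_r$ has the same order as in [CLY26, Theorem 4.1].

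**Remark 1.** For $\theta=1$ we have $\mathcal H=p^{-1}\mathcal P_T\mathcal P_\Omega\mathcal P_T$, and (4) gives
$$\lambda_\pm=\big(\sqrt{1-p_\infty\gamma}\pm\sqrt{\gamma(1-p_\infty)}\big)^2 .$$
Under (5), these are the sharp constants in the tangent space isometry of [CR09].

### 2.5 Choosing the step size

If $r=o(n)$, then $\gamma_2=p_\infty=0$ and $\psi(u)=u+\gamma u/(u-1)$. The critical points of $\psi$ are $1\pm\sqrt\gamma$, which gives the following closed forms.

**Corollary 1.** *In either theorem, suppose that $r=o(n)$. Then*
$$
\lambda_-=(1-\sqrt\gamma)^2,\qquad
\lambda_+=\begin{cases}(1+\sqrt\gamma)^2,&\theta\le1+\sqrt\gamma,\\ \theta+\gamma\theta/(\theta-1),&\theta>1+\sqrt\gamma.\end{cases}
$$
*For ScaledGD, $\lambda_+=2(1+\gamma)$. Its stability threshold, optimal step size and optimal rate are*
$$
\eta_{\max}=\frac1{1+\gamma},\qquad \eta_{\rm opt}=\frac{2}{3-2\sqrt\gamma+3\gamma},\qquad \rho(\eta_{\rm opt})=\frac{(1+\sqrt\gamma)^2}{3-2\sqrt\gamma+3\gamma}.
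$$

For ScaledGD, the condition $\theta>1+\sqrt\gamma$ for an outlier reads $\gamma<1$. So the outlier is present at every oversampling ratio above one. It keeps the optimal rate above $1/3$, whereas $\theta=1$ attains $2\sqrt\gamma/(1+\gamma)$, which vanishes as $\gamma\to0$.

| $m/d$ | $\downarrow1$ | $2$ | $4$ | $9$ | $\uparrow\infty$ |
|---|---|---|---|---|---|
| $\eta_{\max}$ | $1/2$ | $2/3$ | $4/5$ | $9/10$ | $1$ |
| $\eta_{\rm opt}$ | $1/2$ | $0.648$ | $8/11$ | $3/4$ | $2/3$ |
| $\rho(\eta_{\rm opt})$ | $1$ | $0.944$ | $9/11$ | $2/3$ | $1/3$ |

*Table 2. Corollary 1 for ScaledGD. The optimal step size is not monotone in the sample size.*

## 3 Proof Outline

### 3.1 A warm-up: full observation

If $\mathcal M=\mathcal I$, then $\mathcal H=\mathcal K|_T$. For ScaledGD its eigenvalues are $1$ and $2$, so the best step size is $2/3$ and the best rate is $1/3$.

For completion, view $\mathcal K$ as an $n^2\times n^2$ matrix $K$. The nonzero eigenvalues of $\mathcal H$ are those of $p^{-1}K_\Omega$, where $K_\Omega$ is the principal submatrix indexed by $\Omega$. We therefore need to know what happens to a spectral gap of $K$ under random restriction.

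### 3.2 Spectral gaps of random principal submatrices

Let $K$ be a deterministic symmetric $N\times N$ matrix. Let $\Omega\subseteq[N]$ contain each index independently with probability $p\in(0,1)$, where $pN\to\infty$. Define
$$
g_N(u)=\frac1N\operatorname{tr}(K-u)^{-1},\qquad \psi_N(u)=\frac1p\Big(u+\frac{1-p}{g_N(u)}\Big).
$$

**Theorem 3.** *Fix $u\in\mathbb R$ and $c>0$. Suppose that, uniformly over $v\in[u-c,u+c]$,*
$$
\operatorname{dist}(v,\operatorname{spec}K)\ge c,\qquad g_N(v)\le-c,\qquad \psi_N'(v)\ge3c,
$$
$$
\Big\|(K-v)^{-j}-\tfrac1N\operatorname{tr}\big[(K-v)^{-j}\big]I\Big\|_\infty\lesssim\frac p{\log^{10}N}\qquad(j=1,2).\tag{6}
$$
*Then, with high probability:*

1. *$\psi_N(u)$ is not an eigenvalue of $p^{-1}K_\Omega$. The number of eigenvalues of $p^{-1}K_\Omega$ above $\psi_N(u)$ equals the number of eigenvalues of $K$ above $u$.*
2. *$\log|\det(p^{-1}K_\Omega-\psi_N(u))|=\log|\det(K-u)|+(1-p)N\log|g_N(u)|+o(pN)$.*

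The proof, in Appendix B, starts from $K-u$ and reveals the indices in random order. An index outside $\Omega$ is deleted. For an index in $\Omega$, the diagonal shift changes from $u$ to $p\psi_N(u)$. This choice makes the resolvent nearly a martingale. We show that its entries barely move, so that no eigenvalue ever crosses zero.

### 3.3 From gaps to edges

Call an orthogonal projection $P$ on $\mathbb R^N$ *flat* if $\|P-N^{-1}\operatorname{tr}(P)I\|_\infty\lesssim p/\log^{10}N$.

**Lemma 1.** *Let $K=P_1+\theta P_2$, where $P_1,P_2$ are flat, mutually orthogonal projections of ranks $d_1,d_2\ge1$. Suppose that $pN\to\infty$, $p\to p_\infty<1$ and $d_i/(pN)\to\gamma_i$, with $\gamma_1>0$ and $\gamma_1+\gamma_2<1$. Then the largest eigenvalue of $p^{-1}K_\Omega$ converges in probability to $\lambda_+$, and the $(d_1+d_2)$-th largest converges in probability to $\lambda_-$.*

The proof is in Appendix C. We also use a standard fact. A uniformly random projection $P$ of rank $k$ in $\mathbb R^N$ satisfies
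$$
\|P-(k/N)I\|_\infty\lesssim\big(\sqrt{k\log N}+\log N\big)/N\tag{7}
$$
with high probability. This follows from $\chi^2$ tail bounds for $x^\top Px$ at the vectors $x=e_a$ and $x=(e_a\pm e_b)/\sqrt2$.

### 3.4 Proof for matrix completion

Take $N=n^2$, $P_2=P_V\otimes P_U$ and $P_1=I\otimes P_U+P_V\otimes I-2P_2$. With $\alpha=r/n$,
$$
P_2-\alpha^2I=(P_V-\alpha I)\otimes P_U+\alpha I\otimes(P_U-\alpha I).
$$
Thus (5) makes both projections flat, and Lemma 1 gives the limits of the extreme eigenvalues of $\mathcal H$. Proposition 1 with $b=1/p$ completes the proof of Theorem 2. ∎

### 3.5 Proof for matrix sensing

In an orthonormal eigenbasis of $\mathcal K|_T$, we have $\mathcal H=m^{-1}D^{1/2}\Xi_m^\top\Xi_mD^{1/2}$. Here $D=\operatorname{diag}(I_{d_1},\theta I_{d_2})$ and $\Xi_m$ is a standard Gaussian $m\times d$ matrix.

Fix a small $\delta\ne0$, and put $N=m^2$ and $p=(1+\delta)/m$. Let $\Xi$ be a standard Gaussian $N\times d$ matrix, let $O=\Xi(\Xi^\top\Xi)^{-1/2}$, and let $K=ODO^\top$. By (7), Lemma 1 applies conditionally on $\Xi$, with $p_\infty=0$ and parameters $\gamma_i/(1+\delta)$.

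Write $\Xi_\Omega$ for the rows of $\Xi$ indexed by $\Omega$. Since $\|\Xi^\top\Xi/N-I\|\to0$ in probability, the extreme eigenvalues of $m^{-1}D^{1/2}\Xi_\Omega^\top\Xi_\Omega D^{1/2}$ converge to
$$
\max_{0\le u<1}u\,(1+\delta+h(u))\qquad\text{and}\qquad\inf_{u>\theta}u\,(1+\delta+h(u)).
$$
With high probability, $|\Omega|\ge m$ if $\delta>0$, and $|\Omega|\le m$ if $\delta<0$. Adding rows can only increase the eigenvalues. Letting $\delta\to0$ from both sides gives the limits for $\mathcal H$.

Finally, Chevet's inequality and Gaussian concentration give $\|\mathcal A(Z)\|_2\lesssim(1+\sqrt{nr/m})\|Z\|_F$ for all $Z$ of rank at most $2r$, with high probability. Since $m\ge d\ge nr$, Proposition 1 applies with $b\lesssim1$. This proves Theorem 1. ∎

## 4 Conclusions

We have determined the local rate, the stability threshold and the optimal step size of ScaledGD at every oversampling ratio. The answers coincide for Gaussian sensing and for strongly incoherent completion when $r=o(n)$. Several questions remain open.

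- *Initialization.* Can an efficient method reach the basin of attraction from $(1+\epsilon)d$ entries?
- *Smaller ranks.* The exponent in (5) is not optimized. We expect $r\gg\log n$ to suffice for random subspaces.
- *Unequal leverage scores.* If the diagonals of $P_U$ and $P_V$ are not nearly constant, a system of equations should replace the scalar function $\psi$.

## A Proof of Proposition 1

### A.1 Contraction

Write $X=LR^\top$, $\Delta=X-X_\star$, $\delta=\|\Delta\|_F$ and $E=\mathcal M\Delta$. Let $\mathcal K_X$ be defined like $\mathcal K$, with $P_L,P_R$ in place of $P_U,P_V$. Multiplying the two updates in (2) gives
$$
X_+=X-\eta\mathcal K_X(E)+\eta^2\big(I-(1-\tfrac\theta2)P_L\big)EX^\dagger E\big(I-(1-\tfrac\theta2)P_R\big).\tag{8}
$$
Assume that $\delta\le\sigma_r/(4\sqrt b)$. Then $X$ has rank $r$ and $\|X^\dagger\|\le2/\sigma_r$. Moreover,
$$\|P_R-P_V\|=\|X_\star^\dagger\Delta(I-P_R)\|\le\delta/\sigma_r,$$
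and the same bound holds for $P_L-P_U$. The normal component
$$\mathcal P_{T^\perp}\Delta=(I-P_U)\Delta X^\dagger\Delta(I-P_V)$$
has rank at most $r$ and Frobenius norm at most $2\delta^2/\sigma_r$.

For $Z\in T$ we have $\langle Z,\mathcal MZ\rangle\le\|\mathcal H\|\|Z\|_F^2$. Hence $\|\mathcal M^{1/2}\Delta\|_F\lesssim\delta+\sqrt b\,\delta^2/\sigma_r\lesssim\delta$. By Cauchy–Schwarz, $|\langle E,Z\rangle|\lesssim\delta\|Z\|_F$ for $Z\in T$, and $|\langle E,Z\rangle|\lesssim\sqrt b\,\delta\|Z\|_F$ for $Z$ of rank at most $2r$. It follows that
$$
\|E(P_R-P_V)\|_F+\|(P_L-P_U)E\|_F\lesssim\sqrt b\,\delta^2/\sigma_r,\qquad \|EP_R\|_F+\|P_LE\|_F\lesssim\delta .
$$
Therefore $(\mathcal K_X-\mathcal K)E$ and $EX^\dagger E=EP_RX^\dagger P_LE$ have norm $O(\sqrt b\,\delta^2/\sigma_r)$. By Cauchy–Schwarz, so does $\mathcal K\mathcal M\mathcal P_{T^\perp}\Delta$. Substituting in (8),
$$
X_+-X_\star=(\mathcal I-\eta\mathcal K\mathcal M)\mathcal P_T\Delta+O(\sqrt b\,\delta^2/\sigma_r).\tag{9}
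$$

Equip $T$ with the norm $|Z|=\|\mathcal K^{-1/2}Z\|_F$. For $\theta=2$, this is the infinitesimal form of the distance in [TMC21]. In this norm, $\mathcal I-\eta\mathcal K\mathcal M$ is self-adjoint with operator norm $\rho_n=\rho_n(\eta)$. Also $\delta/2\le|\mathcal P_T\Delta|\le\delta$. By (9), one step multiplies $|\mathcal P_T\Delta|$ by at most $\rho_n+O(\sqrt b\,\delta/\sigma_r)$. Induction gives (3).

### A.2 Sharpness

For a convergent trajectory, the upper bound on the limit superior follows from Part 1 if $\rho_n<1$, and is trivial otherwise. It remains to prove the lower bound.

Use $x=\mathcal P_T(X-X_\star)$ as a chart on the rank-$r$ manifold near $X_\star$. In this chart, (8) is a smooth map $F$ with $F(0)=0$ and $DF(0)=\mathcal I-\eta\mathcal K\mathcal M$. Split $T=T_1\oplus T_2$ into invariant subspaces, where $T_1$ carries the eigenvalues of modulus $\rho_n>0$. Let $\rho''<\rho_n$ bound the moduli on $T_2$. Fix $0<\epsilon<(\rho_n-\rho'')/4$ and a ball around $0$ on which $DF$ is within $\epsilon$ of $DF(0)$.

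Suppose that the difference $w=w_1+w_2$ of two points in the ball satisfies $|w_1|\ge|w_2|$. Then the difference $w'$ of their images satisfies
$$
|w_1'|\ge(\rho_n-2\epsilon)|w_1|\ge(\rho''+2\epsilon)|w_1|\ge|w_2'| .
$$
Let $\mathcal N_\epsilon$ be the set of points whose orbits stay in the ball and satisfy $\limsup|x_t|^{1/t}<\rho_n-2\epsilon$. Iterating the display shows that $\mathcal N_\epsilon$ meets each translate of $T_1$ in at most one point. So it is null. The map $(L,R)\mapsto LR^\top$ is a submersion at full-rank factors, so the corresponding set of factors is null too.

The map (2) is rational. Its derivative at a factorization of $X_\star$ fixes the directions tangent to the set of all such factorizations, and induces $DF(0)$ on the quotient. Its Jacobian determinant there is $\det(\mathcal I-\eta\mathcal H)\neq0$. Hence the Jacobian is nonzero almost everywhere, and preimages of null sets are null. A countable union over the number of iterations and over a sequence $\epsilon\downarrow0$ finishes the proof. ∎

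## B Proof of Theorem 3

Throughout, $N$ is large and implicit constants may depend on $c$. Put
$$\ell=\log N,\qquad \nu=p(1-p),\qquad \zeta_e=\mathbf 1\{e\in\Omega\}-p .$$

### B.1 The revealing process

Let $S_0=[N]$. At step $k=0,\dots,N-1$, choose $e$ uniformly from $S_k$, reveal $\zeta_e$, and set $S_{k+1}=S_k\setminus\{e\}$. Step $k$ has *duration* $\omega_k=1/(N-k)$ and starts at time $t_k=\sum_{i<k}\omega_i\le\ell+1$.

Fix $v\in[u-c,u+c]$ and write $g=g_N(v)$. Obtain $Y_k(v)$ from $K$ as follows:

- delete the revealed indices outside $\Omega$;
- subtract $p\psi_N(v)$ from the diagonal entries of the revealed indices in $\Omega$;
- subtract $v$ from the diagonal entries indexed by $S_k$.

Thus $Y_0=K-v$ and $Y_N=K_\Omega-p\psi_N(v)$. Define symmetric $N\times N$ matrices by
$$
\Gamma^0=\frac1p\Big(I-\frac{(K-v)^{-1}}g\Big),\qquad
\Gamma^{k+1}=\Gamma^k-\tau\,\Gamma^k_{\cdot e}\Gamma^k_{e\cdot},\qquad \tau=\frac{\zeta_e}{1+\zeta_e\Gamma^k_{ee}} .\tag{10}
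$$

**Claim 1.** *Suppose that $\|\Gamma^i\|_\infty<1$ for all $i<k$. Then $Y_k$ is invertible, it has as many positive eigenvalues as $Y_0$, and*
$$
(Y_k^{-1})_{S_k}=g\,(I-p\Gamma^k_{S_k}).\tag{11}
$$
*Step $i<k$ multiplies the determinant by $g(1+\zeta_e\Gamma^i_{ee})$ if $e\notin\Omega$, and by $p(1+\zeta_e\Gamma^i_{ee})$ if $e\in\Omega$.*

*Proof.* We use induction. Let $G$ be the current inverse, so that $G_{ee}=g(1-p\Gamma_{ee})$ and $G_{ae}=-gp\Gamma_{ae}$ for unrevealed $a\ne e$.

Deleting $e$ multiplies the determinant by $G_{ee}<0$. The Schur complement at $e$ is $1/G_{ee}<0$, so the number of positive eigenvalues is unchanged. The new inverse has entries $G_{ab}-G_{ae}G_{eb}/G_{ee}$. This is (10) with $\zeta_e=-p$.

Retaining $e$ adds $s=-(1-p)/g$ to its diagonal entry. The determinant is multiplied by
$$1+sG_{ee}=p\big(1+(1-p)\Gamma_{ee}\big)>0 .$$
This factor is affine in the amount added, so no eigenvalue crosses zero along the way. The new inverse has entries $G_{ab}-sG_{ae}G_{eb}/(1+sG_{ee})$. This is (10) with $\zeta_e=1-p$. ∎

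**Claim 2.** *Let $v^-<v^+$ lie in $[u-c,u+c]$. Suppose that $Y_k(v^-)$ and $Y_k(v^+)$ are invertible and have the same inertia. If $w>0$ and $v\in[v^-+w,\ v^+-w]$, then $\|(Y_k(v)^{-1})_{S_k}\|\le1/w$.*

*Proof.* Let $\Pi$ be the coordinate projection onto $S_k$. Since $\psi_N$ is increasing,
$$Y_k(v^+)\preceq Y_k(v)-x\Pi\preceq Y_k(v^-)\qquad\text{for }|x|\le w .$$
By monotonicity of eigenvalues, the middle matrix is invertible. Hence $I-x(Y_k(v)^{-1})_{S_k}$ is invertible for all $|x|\le w$, which proves the claim. ∎

### B.2 The induction hypothesis

For $a\in[N]$, define
$$
B_a^k=\nu\sum_{b\in S_k}(\Gamma^k_{ab})^2,\qquad Q_a^k=\nu\sum_{b\in S_k}(\Gamma^k_{ab})^4 .
$$
Set
$$
\Lambda=\ell^{-8},\qquad q=\ell^{-19},\qquad \Theta=\ell^4,\qquad \beta_k=(1-2c)e^{-ct_k}+1/\ell .
$$
Note that $\beta_k\le1-c$ and $\sum_k\omega_k\beta_k\lesssim1$. Call $v$ *good at step $k$* if
$$
\max_aB^k_a\le\beta_k,\qquad \max_aQ^k_a\le q,\qquad \|\Gamma^k\|_\infty\le\Lambda,\qquad \nu\|\Gamma^k_{S_k}\|\le\Theta .\tag{12}
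$$
By (6), $\|\Gamma^0\|_\infty\lesssim\ell^{-10}$ and
$$
B^0_a=\frac{1-p}p\Big(\frac{g_N'(v)}{g^2}-1\Big)+O(\ell^{-10})=1-\psi_N'(v)+O(\ell^{-10})\le1-2c .
$$
Consequently $Q_a^0\lesssim\ell^{-20}$. Also $\nu\|\Gamma^0\|\lesssim1$. So every $v$ is good at step $0$.

We can propagate the last bound in (12) only over short times. We will therefore renew it repeatedly using Claim 2, at the cost of shrinking the interval. Say that step $k$ belongs to *epoch* $\lfloor t_k\ell^2\rfloor+1$, which is at most $J=\lceil2\ell^3\rceil$. Put
$$v_j^\pm=u\pm c(1-j/J),\qquad 0\le j\le J .$$
Call $v_j^\pm$ *active* during epochs $1,\dots,j$. In particular, $u=v_J^\pm$ is always active. Let $k_*$ be the first step at which some active point is not good. We show that, with high probability, there is no such step.

We use the matrix Freedman inequality [Tro11]. Consider a symmetric matrix martingale of dimension at most $N$, started at zero, with increments of norm at most $z$ and predictable quadratic variation of norm at most $s^2$. Its norm ever exceeds $x$ with probability at most $2N\exp(-x^2/(2s^2+2zx/3))$.

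For a scalar or matrix increment $Z$ at step $k$, define
$$\mathsf DZ=\sum_{e\in S_k}\mathbb E[Z\mid e],\qquad \mathsf VZ=\sum_{e\in S_k}\mathbb E[Z^2\mid e],$$
where we also condition on the past. The conditional mean of $Z$ is $\omega_k\mathsf DZ$, and its conditional second moment is $\omega_k\mathsf VZ$. Suppose that $\|Z\|\le z$ and $\|\mathsf VZ\|\le s^2$ over a fixed range of steps of total duration $t$. Then, with probability at least $1-N^{-4}$, all centered partial sums over that range have norm
$$
\lesssim s\sqrt{t\ell}+z\ell .\tag{13}
$$
All increments below are set to zero from step $k_*$ on, and also once their point becomes inactive. We use fewer than $N^3$ martingales, so we may assume that (13) holds for all of them.

### B.3 Closing the induction

Suppose that $k_*$ exists, and fix a point $v$ that is active at step $k_*$. At each earlier step, (12) holds, and so
$$
|\tau|\le2,\qquad |\mathbb E[\tau\mid e]|\le2\nu|\Gamma_{ee}|,\qquad \mathbb E[\tau^2\mid e]\le(1+3\Lambda)\nu .
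$$
Here and below we drop the index $k$. Write $W=\Gamma_S$. For a fixed $a$, write $x=(\Gamma_{ab})_{b\in S}$. One step changes $x_b$ to $x_b'=x_b-\tau x_eW_{eb}$.

**1. Second moments.** Let $y=\nu Wx$. Then $|y_e|\le\sqrt{B_aB_e}\le1$ and $\nu\|y\|_2^2\le\Theta^2$. The increment of $B_a$ is
$$
Z=-\nu(x_e')^2-2\tau x_ey_e+\tau^2x_e^2B_e,\qquad x_e'=(1+O(\Lambda))x_e .
$$
Thus $|Z|\lesssim\Lambda$ and $\mathsf VZ\lesssim\Lambda^2\Theta^2$. Since $\nu\sum_e|x_ey_e|\le\Theta$,
$$
\mathsf DZ\le-B_a+\beta_kB_a+O(\Lambda\Theta)\le-cB_a+O(\Lambda\Theta).
$$
By (13), the centered partial sums are $O(\ell\Lambda\Theta)=O(\ell^{-3})$. Now unroll the recursion for $B_a$. The weights $\prod_{j<i<k_*}(1-c\omega_i)$ lie in $[0,1]$ and are monotone in $j$. By summation by parts, the weighted martingale sum is at most twice the largest unweighted one. Hence
$$
B_a^{k_*}\le(1-2c)e^{-ct_{k_*}}+O(\ell^{-3})\le\beta_{k_*}.
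$$

**2. Fourth moments.** Removing $e$ from $S$ only decreases $Q_a$. So the increment of $Q_a$ is at most
$$
Z=\nu\sum_{b\in S}\big((x_b')^4-x_b^4\big)=-4\tau x_e\tilde y_e+Z',\qquad \tilde y=\nu W(x_b^3)_{b\in S}.
$$
Because $\nu\sum_bx_b^6\le\Lambda^2q$, we have $|\tilde y_e|\le\Lambda\sqrt q$ and $\nu\|\tilde y\|_2^2\le\Theta^2\Lambda^2q$. The inequality $0\le(x-s)^4-x^4+4x^3s\le8x^2s^2+3s^4$ gives
$$
0\le Z'\le8\tau^2x_e^2\,\nu\sum_bx_b^2W_{eb}^2+3\tau^4x_e^4Q_e\lesssim\tau^2x_e^2q .
$$
It follows that $|Z|\lesssim\Lambda^2\sqrt q$ and $\mathsf VZ\lesssim\Theta^2\Lambda^4q+q^3\lesssim\Theta^2\Lambda^4q$.

For the drift, the symmetry of $W$ and the bound $2x_e^2x_b^2\le x_e^4+x_b^4$ give $\nu^2\sum_{e,b}x_e^2x_b^2W_{eb}^2\le\beta_kQ_a$. Also $Q_e\le\Lambda^2\beta_k$. Therefore
$$
\mathsf DZ\lesssim\beta_kQ_a+\Theta\Lambda^2\sqrt q .
$$
Since $\sum_k\omega_k\beta_k\lesssim1$, the bound (13) and the discrete Gronwall inequality yield
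$$
Q_a^{k_*}\lesssim\ell^{-20}+\ell\,\Theta\Lambda^2\sqrt q=\ell^{-20}+\ell^{-20.5}=o(q).
$$

**3. Entries.** The increment of $\Gamma_{ab}$ is $Z=-\tau\Gamma_{ae}\Gamma_{eb}$. We have $|Z|\le2\Lambda^2$. By Cauchy–Schwarz,
$$
\mathsf VZ\lesssim\sqrt{Q_aQ_b}\le q,\qquad |\mathsf DZ|\le2\|\Gamma\|_\infty\sqrt{B_aB_b}\le2\beta_k\|\Gamma\|_\infty .
$$
Apply (13), take the maximum over $a,b$, and use Gronwall's inequality again. This gives
$$
\|\Gamma^{k_*}\|_\infty\lesssim\ell^{-10}+\ell\sqrt q+\ell\Lambda^2\lesssim\ell^{-8.5}=o(\Lambda).
$$

**4. Operator norm.** Let $k_*$ belong to epoch $j$, and let $k_0$ be the first step of that epoch. The points $v_{j-1}^\pm$ were good at every step before $k_0$. By Claim 1, the matrices $Y_{k_0}(v_{j-1}^\pm)$ are invertible. They have the same inertia, because $K$ has no eigenvalue in $[u-c,u+c]$. The point $v$ lies between $v_{j-1}^-$ and $v_{j-1}^+$, at distance at least $c/J$ from each. So Claim 2 and (11) give
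$$\nu\|\Gamma^{k_0}_{S_{k_0}}\|\lesssim J\lesssim\ell^3 .$$

At each subsequent step, let $Z=-\tau\nu W_{\cdot e}W_{e\cdot}$, padded with zeros to size $N\times N$. The matrix $\nu(\Gamma^{k_*}-\Gamma^{k_0})_{S_{k_*}}$ is a principal submatrix of the sum of these increments. Since $\nu\|W_{\cdot e}\|_2^2=B_e\le1$ and $\sum_eW_{\cdot e}W_{e\cdot}=W^2$,
$$
\|Z\|\le2,\qquad \|\mathsf DZ\|\le2\Lambda\Theta^2,\qquad \|\mathsf VZ\|\le2\Theta^2 .
$$
The steps of an epoch other than its last have total duration at most $\ell^{-2}$. By (13),
$$
\nu\|\Gamma^{k_*}_{S_{k_*}}\|\lesssim\ell^3+\ell^{-2}\Lambda\Theta^2+\Theta\ell^{-1/2}+\ell=o(\Theta).
$$

All four bounds in (12) thus hold at step $k_*$ for every active point. This contradicts the definition of $k_*$.

### B.4 Conclusion

With high probability, $u$ is good at every step. Claim 1 at $k=N$ gives Part 1 of the theorem. It also gives
$$
\log|\det(p^{-1}K_\Omega-\psi_N(u))|=\log|\det(K-u)|+(N-|\Omega|)\log|g_N(u)|+O\Big(\Lambda\sum_e|\zeta_e|\Big).
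$$
We have $\mathbb E\sum_e|\zeta_e|\le2pN$ and $c\le|g_N(u)|\le1/c$. Moreover $|\Omega|=(1+o(1))pN$ with high probability. Part 2 follows. ∎

## C Proof of Lemma 1

Let $h_N$ be the function $h$ with $d_i/(pN)$ in place of $\gamma_i$. A direct computation gives
$$
g_N(u)=-\frac{1+ph_N(u)}u,\qquad \psi_N(u)=u\,\frac{1+h_N(u)}{1+ph_N(u)} .
$$
Call $u>0$ *admissible* if $u\notin\{1,\theta\}$, $1+p_\infty h(u)>0$ and $\psi'(u)>0$. Near an admissible point, $g_N$ is negative and bounded away from zero, and $\psi_N\to\psi$ together with its derivative. Each $(K-v)^{-j}$ is a bounded linear combination of $I,P_1,P_2$, so flatness gives (6). Hence Theorem 3 applies at every admissible point.

### C.1 No eigenvalues beyond the edges

The rational function $\psi$ is positive on $(0,u_0)$ and vanishes at both endpoints. So it attains $\lambda_-$ at an interior critical point $u_-$. Points slightly to the left of $u_-$ are admissible, and $K$ has $d_1+d_2$ eigenvalues above them. By Theorem 3, the $(d_1+d_2)$-th largest eigenvalue of $p^{-1}K_\Omega$ is at least $\lambda_--o(1)$.

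Similarly, $\psi(u)\to\infty$ as $u\to\infty$. So $\lambda_+=\psi(u_+)$ for some $u_+\ge\theta$, where $\psi$ is extended continuously if $u_+=\theta$. Points slightly to the right of $u_+$ are admissible, and $K$ has no eigenvalue above them. Hence the largest eigenvalue of $p^{-1}K_\Omega$ is at most $\lambda_++o(1)$.

Since $K_\Omega$ has at most $d_1+d_2$ nonzero eigenvalues, it remains to find an eigenvalue within $o(1)$ of each of $\lambda_-$ and $\lambda_+$.

### C.2 Edges at critical points

Let $u_*\in\{u_-,u_+\}$ satisfy $\psi'(u_*)=0$, and fix $\delta>0$. Choose a compact interval $I$ of admissible points, so close to $u_*$ that $\psi'<\delta$ and $|\psi-\psi(u_*)|<\delta$ on $I$. If $p^{-1}K_\Omega$ has an eigenvalue in $\psi_N(I)$, we are done. Otherwise, denote its eigenvalues by $\mu_i$ and set
$$
F(\lambda)=\frac1{pN}\sum_i\log|\mu_i-\lambda|,\qquad
\Phi(u)=\frac1p\Big(\frac1N\log|\det(K-u)|+(1-p)\log|g_N(u)|\Big).
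$$
Differentiation gives $\Phi'=-g_N\psi_N'$. As a function of $\lambda=\psi_N(u)$, the second derivative of $\Phi$ is therefore $-g_N'/\psi_N'$. Since $g_N'(u)\ge(u+2)^{-2}$, this is at most $-c'/\delta$ on $I$, where $c'>0$ does not depend on $\delta$.

By Part 2 of Theorem 3, $F(\psi_N(u))=\Phi(u)+o(1)$ at any three fixed points of $I$. Their images under $\psi_N$ stay separated. Comparing second divided differences gives a point $\xi\in\psi_N(I)$ with
$$
\frac1{pN}\sum_i\frac1{(\mu_i-\xi)^2}=-F''(\xi)\ge\frac{c'}\delta-o(1).
$$
With high probability the sum has $|\Omega|\le2pN$ terms. So some $\mu_i$ lies within $O(\sqrt\delta)$ of $\xi$. Letting $\delta\downarrow0$ settles this case.

### C.3 The upper edge at $u_+=\theta$

The only remaining case is $u_+=\theta$ with $\psi'(\theta)>0$. Let $\gamma_\theta$ be the limit of the multiplicity of the eigenvalue $\theta$ of $K$, divided by $pN$.

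Suppose first that $\gamma_\theta=0$. Then $\theta>1$ and $h$ is analytic and positive near $\theta$. So points $u$ slightly to the left of $\theta$ are admissible too. By Theorem 3, exactly $d_2\ge1$ eigenvalues of $p^{-1}K_\Omega$ exceed $\psi_N(u)$. Letting $u\uparrow\theta$ shows that they all converge to $\psi(\theta)=\lambda_+$. These are the outliers of Corollary 1.

Suppose now that $\gamma_\theta>0$. Then $h$ has a pole at $\theta$, and $\psi(\theta)<\infty$ forces $p_\infty>0$. Expanding at $\theta$ gives
$$
\psi(\theta)=\frac\theta{p_\infty},\qquad \psi'(\theta)=\frac1{p_\infty}\Big(1-\frac{1-p_\infty}{p_\infty\gamma_\theta}\Big).
$$
Thus $\psi'(\theta)>0$ means $p_\infty\gamma_\theta+p_\infty>1$. With high probability, the $\theta$-eigenspace of $K$ and the coordinate subspace $\mathbb R^\Omega$ then have dimensions summing to more than $N$. So they intersect nontrivially, and $\theta/p=\lambda_++o(1)$ is an eigenvalue of $p^{-1}K_\Omega$. ∎
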